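# Reconstruction Rates and Space-Filling Speed of Profile Expected Improvement under a Fixed Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile expected improvement (PEI) algorithm learns the maximum of a function over $q$ nuisance variables as a function of $p$ decision parameters. Its evaluation points are known to be dense when the kernel has the no-empty-ball property and the objective lies in the reproducing kernel Hilbert space (RKHS). Keeping exact evaluations and a fixed prior, we make this theorem quantitative. For every continuous kernel and every RKHS objective, the plug-in profile converges uniformly, with an explicit error bound. For Matérn kernels of smoothness $\nu$ on the unit cube, the budget that PEI needs to guarantee a given accuracy is optimal at every RKHS objective up to a power of its logarithm. It is optimal up to a constant at a positive proportion of accuracy scales. If the objective drops quadratically away from a Lipschitz ridge of maximizers, PEI attains the best guaranteed rate $n^{-\nu/d_\star}$, where $d_\star=p+q(1-\nu/2)^+$. For $\nu>1$, the same upper bound holds up to logarithms after almost every linear tilt of any RKHS objective. Finally, for these kernels the fill distance has exact order $(\log n)^{-1/(2\nu)}$, both for RKHS objectives that depend on the nuisance variables and for almost every sample path of the prior.

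**Key words.** profile optimum, kriging, expected improvement, convergence rates, fill distance

**AMS subject classifications.** 62L05, 62K20, 65D15, 90C56

## 1. Introduction.

Many design problems ask for a whole family of optima. An engineer may need the worst load on a structure for each candidate geometry, or the least energy loss of a diffuser for each admissible length [6]. Write the input as $x=(\alpha,v)\in\mathcal X=A\times V$, with decision parameters $\alpha\in\mathbb R^p$ and nuisance variables $v\in\mathbb R^q$, and set $d=p+q$. The targets are the *profile optimum*

$$f^\star(\alpha)=\max_{v\in V}f(\alpha,v)\tag{1.1}$$

and the points at which it is attained.

Ginsbourger et al. [5] introduced the PEI criterion for this task. Their Theorem 3.2 states that the PEI points are dense in $\mathcal X$ if $f$ belongs to the RKHS of the kernel and the kernel has the no-empty-ball (NEB) property. That theorem provides no rate. Its conclusion also holds for nested grids, so it does not explain why PEI should be preferred to them.

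We strengthen it in four ways, always with exact evaluations and a fixed prior.

- For RKHS objectives and any continuous kernel, with or without the NEB property, the past maxima of PEI control the uniform error on $f^\star$ and tend to zero (Theorem 3.1).
- For Matérn kernels on the cube, we bound the budget that PEI needs at each RKHS objective and prove a lower bound for all strategies that report a valid error bound. The two agree up to a logarithmic factor, and up to a constant at a positive proportion of scales (Theorem 3.4).
- For the same kernels, we find the exact speed at which the design becomes dense, both in the RKHS and for sample paths (Theorem 3.5).
- For quadratic ridges, the worst-case rate $n^{-\nu/d}$ improves to $n^{-\nu/d_\star}$. For $\nu>1$ this improvement holds, up to logarithms, for almost every linear tilt of any RKHS objective (Corollary 4.1 and Theorem 4.2). When $\nu\ge2$ we have $d_\star=p$, so the nuisance dimension disappears from the exponent.

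Section 2 collects the facts about kriging that do not depend on the sampling rule. Section 3 discusses earlier work and proves the convergence theorems. Section 4 computes the resulting exponents, and section 5 concludes.

## 2. Plug-in reconstruction in the static framework.

### 2.1. Kriging and the reconstruction error.

Let $A$ and $V$ be nonempty and compact, and let $|\cdot|$ denote the maximum norm. Let $Z$ be a centered Gaussian field on $\mathcal X$ with continuous covariance $k$ and RKHS $\mathcal H$. Rescaling $f$ and $Z$ together, we assume $k(x,x)\le1$.

For a finite set $Y$, write $\sigma^2(x;Y)$ for the variance of $Z_x$ given $Z_Y$. After evaluations at $\mathbf X_n=\{x_1,\dots,x_n\}$, the kriging mean is $m_n$ and $\sigma_n=\sigma(\cdot;\mathbf X_n)$. For $f\in\mathcal H$, the function $m_n$ is the projection of $f$ on the span of the $k(x_i,\cdot)$, and $\sigma_n(x)$ is the distance from $k(x,\cdot)$ to that span. Hence

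$$|f(x)-m_n(x)|\le\|f-m_n\|_{\mathcal H}\,\sigma_n(x)\le\|f\|_{\mathcal H}\,\sigma_n(x).\tag{2.1}$$

Let $\hat v_n(\alpha)$ be any maximizer of $m_n(\alpha,\cdot)$, and let $m_n^\star(\alpha)$ be the maximum. Define the *gap* $\Delta(\alpha,v)=f^\star(\alpha)-f(\alpha,v)$. Its zero set is the *ridge*. The reconstruction error is

$$E_n=\sup_{\alpha\in A}\max\big\{|m_n^\star(\alpha)-f^\star(\alpha)|,\ \Delta(\alpha,\hat v_n(\alpha))\big\}.\tag{2.2}$$

Let $P(\varepsilon)$ be the greatest length of a sequence with $\sigma(y_i;\{y_1,\dots,y_{i-1}\})\ge\varepsilon$ for all $i$. This is an inverse of the sequential separation radius of [14]. It is finite because the $k(y_i,\cdot)$ are $\varepsilon$-separated in a compact subset of $\mathcal H$. Removing conditioning points can only increase a variance. So in any design, at most $P(\varepsilon)$ indices satisfy $\sigma_n(x_{n+1})\ge\varepsilon$.

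### 2.2. Kriging variances under a Matérn prior.

Our sharp results use the following assumption.

**(M)** $A=[0,1]^p$ and $V=[0,1]^q$ with $p,q\ge1$. The kernel is stationary, and its spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$ for some $\nu>0$.

This covers isotropic and geometrically anisotropic Matérn kernels. Under (M), $\mathcal H$ consists of the restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [3, Lemmas 1–3].

Fix a smooth $\psi\ge0$ supported in $(-1,1)^d$ with $\psi(0)=1$, and put $\psi_{y,h}=\psi((\cdot-y)/h)$. By scaling,

$$\|\psi_{y,h}\|_{\mathcal H}\le C_0h^{-\nu}\qquad(0<h\le1).\tag{2.3}$$

Applying (2.1) to a bump that vanishes on $\mathbf X_n$ gives

$$\sigma_n(y)\ge C_0^{-1}\operatorname{dist}(y,\mathbf X_n)^\nu.\tag{2.4}$$

A dyadic cube $Q\subset\mathcal X$ of level $j$ is a closed cube of the dyadic grid with side $\ell(Q)=2^{-j}$. A *tree* is a finite family of dyadic cubes that contains the parent of each of its members other than $\mathcal X$.

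**Lemma 2.1.** *Assume (M), and let $a>0$. Let $\mathcal T$ be a tree, and let $y_i\in Q_i\in\mathcal T$, $1\le i\le r$, satisfy*

$$\sigma(y_i;\{y_1,\dots,y_{i-1}\})\ge a\,\ell(Q_i)^\nu.$$

*Then $r\le C_a|\mathcal T|$, where $C_a$ depends only on $a$ and $k$.*

Gram determinants are used to count greedy steps in [4, 14], and polynomial approximation on dyadic cubes is used to count queries in [7]. The proof combines these two devices through auxiliary noisy observations.

*Proof.* Let $Y=\{y_1,\dots,y_r\}$. Let $\Pi$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$, and let $D$ be its dimension.

For a cube $Q$ meeting $Y$, consider the functionals on $\Pi$ given by evaluation at the points of $Y\cap Q$. Choose among them a basis of their span with maximal absolute determinant. Call the corresponding set of points $Y_Q$, so that $|Y_Q|\le D$. By Cramer's rule, each $y\in Y\cap Q$ has coefficients $|c_z|\le1$ such that $\delta_y-\sum_{z\in Y_Q}c_z\delta_z$ annihilates $\Pi$. Taylor's formula for $e^{i\omega\cdot x}$ then gives

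$$\operatorname{Var}\Big(Z_y-\sum_zc_zZ_z\Big)\le C\int\min\big\{1,(\ell(Q)|\omega|)^{2\lfloor\nu\rfloor+2}\big\}\,|\omega|^{-2\nu-d}\,d\omega=C'\ell(Q)^{2\nu}.$$

Put $W_{Q,z}=Z_z+\ell(Q)^\nu G_{Q,z}$ for $z\in Y_Q$, where the $G_{Q,z}$ are standard normal, independent of each other and of $Z$. It follows that

$$\operatorname{Var}(Z_y\mid W_{Q,z},\,z\in Y_Q)\le C_1\ell(Q)^{2\nu}\qquad(y\in Y\cap Q).\tag{2.5}$$

Choose an integer $b\ge0$ with $C_12^{-2b\nu}\le a^2/2$. Add to $\mathcal T$ all descendants of its cubes for $b$ generations. The resulting tree $\mathcal T'$ has at most $2^{(b+1)d}|\mathcal T|$ cubes.

Consider the Gaussian vector formed by the $Z_{y_i}$ and the $W_{Q,z}$ with $Q\in\mathcal T'$. Its covariance determinant is the product of its successive conditional variances, in any order. Listing the $Z_{y_i}$ first shows that it is at least

$$\prod_ia^2\ell(Q_i)^{2\nu}\prod_{Q,z}\ell(Q)^{2\nu}.$$

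Now list the $W_{Q,z}$ first, by increasing level. By (2.5) for the parent of $Q$, each has conditional variance at most $C_2\ell(Q)^{2\nu}$. Taking $C_2\ge2$ covers the root as well. Next apply (2.5) to a cube containing $y_i$ that lies $b$ generations below $Q_i$. This bounds the conditional variance of $Z_{y_i}$ by $a^2\ell(Q_i)^{2\nu}/2$.

Comparing the two factorizations yields $2^r\le C_2^{D|\mathcal T'|}$. ∎

Taking the tree of all cubes up to a given level recovers the following estimate of [14]:

$$P(\varepsilon)\le C\varepsilon^{-d/\nu}\qquad(0<\varepsilon\le1).\tag{2.6}$$

## 3. Convergence of PEI with fixed mean and covariance.

### 3.1. Problem setup and earlier work.

Let $M_n=\max_{i\le n}f(x_i)$. The criterion of [5] is

$$\rho_n(x)=\mathbb E\big(m_n(x)+\sigma_n(x)G-T_n(\alpha)\big)^+,\qquad T_n(\alpha)=\min\{m_n^\star(\alpha),M_n\},\tag{3.1}$$

where $x=(\alpha,v)$ and $G$ is standard normal. Write $\eta_n=\max_{\mathcal X}\rho_n$. We allow any initial design of size $n_0\ge1$ and inexact maximization: for a fixed $\theta\in(0,1]$,

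$$\rho_n(x_{n+1})\ge\theta\eta_n\qquad(n\ge n_0).\tag{3.2}$$

The algorithm in [5, Theorem 3.2] is the case $n_0=\theta=1$. Set

$$s_n=\sigma_n(x_{n+1}),\qquad\bar\eta_n=\min_{n_0\le j\le n}\eta_j,\qquad N(\varepsilon)=\min\{n\ge n_0:\eta_n\le\varepsilon\}.$$

When $A$ is a single point, (3.1) is the expected improvement (EI). For EI, density under the NEB property is due to Vazquez and Bect [13]. Consistency on sample paths without that property is proved in [2]. Bull [3] obtained rates and a minimax lower bound. The strongest RKHS rates known to us are those of Vazquez and Petit [14], who prove that EI has simple regret $O(n^{-\nu/d})$ for all $\nu>0$. We borrow their contraction argument for the regret in Lemma 3.3. Their rate concerns a single maximum and the worst case over a ball. Here all slices must be controlled at once, with a threshold that is itself estimated, and our bounds depend on $f$.

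Counting near-optimal cells is classical in optimistic optimization and bandits [8, 11, 12]. Our notion of optimality follows the certified Lipschitz optimization of [1]. Ryzhov [10] showed that, with finitely many noisy alternatives, EI samples the inferior ones logarithmically often.

Other algorithms for the profile problem are proposed in [6, 9]. The experiments in [6] also indicate that PEI can cluster near global optima at small budgets. We know of no earlier convergence rate for PEI.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $k$, $p$, $q$, $\theta$, $n_0$, and a bound $B\ge\max\{1,\|f\|_{\mathcal H}\}$. The algorithm does not use $B$.

### 3.2. Uniform reconstruction with an arbitrary kernel.

Let $\Phi$ be the standard normal distribution function, and put $\kappa_t=3B+1/\Phi(-B-t)$.

**Theorem 3.1.** *Let $k$ be continuous and $f\in\mathcal H$. Every sequence satisfying (3.2) obeys, for $n\ge n_0$ and $0<\varepsilon\le1$,*

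$$E_n\le2\kappa_{B+1}\|f-m_n\|_{\mathcal H}\,\bar\eta_n\le2B\kappa_{B+1}\bar\eta_n,\tag{3.3}$$

$$N(\varepsilon)\le n_0+P(c\varepsilon)+C\log(2/\varepsilon).\tag{3.4}$$

*In particular, $E_n\to0$ uniformly over each ball of $\mathcal H$. Moreover, $\|\sigma_n\|_\infty\to0$ and $\|f-m_n\|_{\mathcal H}\to0$.*

The NEB property says that $\sigma_n(y)\to0$ exactly when $y$ is adherent to the design. So the last assertion contains [5, Theorem 3.2].

The proof rests on four inequalities, valid for any continuous $f$ and any $t\ge0$:

$$m_n(x)+t\sigma_n(x)\le T_n(\alpha)+\eta_n/\Phi(-t),\tag{3.5}$$

$$\sigma_n(\alpha,\hat v_n(\alpha))\le3\eta_n,\tag{3.6}$$

$$\rho_n(x)\le(m_n(x)-M_n)^++\sigma_n(x)/2,\tag{3.7}$$

$$\rho_n(x)\le\sigma_n(x)\exp\Big(-\frac{(T_n(\alpha)-m_n(x))^2}{2\sigma_n^2(x)}\Big)\quad\text{if }m_n(x)\le T_n(\alpha).\tag{3.8}$$

The right side of (3.8) is read as zero when $\sigma_n(x)=0$.

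To get (3.5), restrict the expectation in (3.1) to $\{G\ge t\}$. For (3.6), use $m_n^\star\ge T_n$ and $\mathbb EG^+=(2\pi)^{-1/2}\in(1/3,1/2)$. For (3.7), note that $m_n(x)\le m_n^\star(\alpha)$ implies $(m_n(x)-T_n(\alpha))^+=(m_n(x)-M_n)^+$. Finally, (3.8) follows from $\mathbb E(G-z)^+\le e^{-z^2/2}$ for $z\ge0$.

**Lemma 3.2.** *For $f\in\mathcal H$, $n\ge n_0$, and $t\ge0$,*

$$f^\star\le T_n+\eta_n/\Phi(-B),\qquad t\sigma_n\le\Delta+\kappa_t\bar\eta_n.\tag{3.9}$$

*Proof.* By (2.1) and (3.5), for every $j\ge n_0$,

$$f(x)+t\sigma_j(x)\le T_j(\alpha)+\eta_j/\Phi(-B-t).$$

Taking $t=0$ proves the first claim.

By (2.1) and (3.6), $T_j\le m_j^\star\le f^\star+3B\eta_j$. Thus $t\sigma_j\le\Delta+\kappa_t\eta_j$. Choose $j\le n$ with $\eta_j=\bar\eta_n$ and use $\sigma_n\le\sigma_j$. ∎

**Lemma 3.3.** *Let $f\in\mathcal H$ and $0<\varepsilon\le1$. All but at most $C\log(2/\varepsilon)$ of the indices $n_0\le n<N(\varepsilon)$ satisfy*

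$$s_n\ge c\varepsilon,\qquad\Delta(x_{n+1})\le Cs_n\sqrt{1+\log^+(s_n/\varepsilon)}.\tag{3.10}$$

*Proof.* At these indices $\eta_n>\varepsilon$.

Suppose first that $s_n\ge\theta\eta_n/(4B)$. By (3.9) and (2.1),

$$\Delta(x_{n+1})\le T_n(\alpha_{n+1})-m_n(x_{n+1})+Bs_n+\eta_n/\Phi(-B).$$

By (3.2) and (3.8), the difference $T_n(\alpha_{n+1})-m_n(x_{n+1})$ is at most $s_n\sqrt{2\log^+(s_n/(\theta\varepsilon))}$. The remaining terms are at most $Cs_n$, so (3.10) holds.

Suppose instead that $s_n<\theta\eta_n/(4B)$. Then (3.2), (3.7), and (2.1) give

$$f(x_{n+1})\ge M_n+\theta\eta_n-(B+\tfrac12)s_n\ge M_n+\theta\eta_n/2.$$

Put $r_n=\max f-M_n$. This sequence is nonincreasing and bounded by $2B$. Since $T_n\le M_n$, (3.9) gives $r_n\le\eta_n/\Phi(-B)$. Every index of this second kind therefore satisfies

$$r_n\ge\theta\varepsilon/2,\qquad r_{n+1}\le\big(1-\theta\Phi(-B)/2\big)r_n.$$

There can be at most $C\log(2/\varepsilon)$ such indices. ∎

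*Proof of Theorem 3.1.* Lemma 3.3 and the definition of $P$ give (3.4).

Let $u=\kappa_{B+1}\bar\eta_n\|f-m_n\|_{\mathcal H}/(B+1)$. By (2.1) and (3.9) with $t=B+1$,

$$|f-m_n|\le\frac{B}{B+1}\,\Delta+u.$$

Evaluating at a true maximizer gives $m_n^\star(\alpha)\ge f^\star(\alpha)-u$. Evaluating at $\hat v_n(\alpha)$ gives

$$m_n^\star(\alpha)\le f^\star(\alpha)-\frac{\Delta(\alpha,\hat v_n(\alpha))}{B+1}+u.$$

Together these imply (3.3).

By (3.4), $\bar\eta_n\to0$. So (3.9) yields $\limsup_n\|\sigma_n\|_\infty\le2B/t$ for every $t>0$, and hence $\|\sigma_n\|_\infty\to0$. The closed span of the $k(x_i,\cdot)$ thus contains every $k(x,\cdot)$ and equals $\mathcal H$. The projections $m_n$ consequently converge to $f$ in norm. ∎

### 3.3. Rates for each objective function under a Matérn prior.

Assume (M). Call a cube of level $j$ *active* if it meets $\{\Delta\le2^{-j\nu}\}$, and let $\mathcal N_j$ be the number of such cubes. The parent of an active cube is active, and the ridge meets every slice. Therefore

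$$2^{jp}\le\mathcal N_j\le2^{jd},\qquad\mathcal N_{j+1}\le2^d\mathcal N_j.\tag{3.11}$$

Define

$$L_J=\max_{j\le J}\mathcal N_j,\qquad U_J=\sum_{j=0}^J(J-j+1)^{d/(2\nu)}\mathcal N_j.$$

A *strategy* is any sequential evaluation rule, possibly randomized and possibly tailored to $f$. It *confuses* $f$ and $g$ if, with probability at least $1/2$, it collects the same data from both.

**Theorem 3.4.** *Assume (M), and let $f\in\mathcal H$.*

(i) *Every sequence satisfying (3.2) obeys $cL_J\le N(2^{-J\nu})\le CU_J$ for all $J\ge0$.*

(ii) *For each $\delta>0$ there is $c_\delta>0$, depending only on $\delta$ and $k$, with the following property. Any strategy using $1\le n\le c_\delta L_J$ evaluations confuses $f$ with some $g$ such that*

$$\|g-f\|_{\mathcal H}\le\delta,\qquad\|g^\star-f^\star\|_\infty\ge2^{-J\nu}.$$

(iii) *For all $J$, $U_J\le CL_J(\log 2L_J)^{1+d/(2\nu)}$. For every $J_0\ge1$, at least a fraction $p/(2d)$ of the integers $1\le J\le J_0$ satisfy $U_J\le CL_J$.*

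(iv) *Let $\gamma\in[p,d]$. If $\mathcal N_j\le\Lambda2^{j\gamma}$ for all $j$, then $E_n\le C_\Lambda n^{-\nu/\gamma}$ for all $n\ge n_0$. If $\mathcal N_j\asymp2^{j\gamma}$, then $U_J\asymp L_J$ and $\bar\eta_n\asymp n^{-\nu/\gamma}$.*

To compare (i) and (ii), take $B\ge\|f\|_{\mathcal H}+\delta$. The computable bound $2B\kappa_{B+1}\bar\eta_n$ is then valid throughout the $\delta$-neighborhood of $f$. Since $U_{J+1}\le CU_J$, it falls below $2^{-J\nu}/2$ within $CU_J$ evaluations. By (ii), no strategy with $c_\delta L_J$ evaluations can announce such a bound at $f$ with probability above $1/2$, if its bounds must be valid throughout that neighborhood. This is what we mean by an optimal *guaranteed* rate. The actual error at a fixed $f$ is $o(\bar\eta_n)$, by Theorem 3.1.

Taking $\gamma=d$ in (iv) and $f=0$ in (ii) also shows that PEI attains the minimax rate $n^{-\nu/d}$ for estimating $f^\star$ over a ball of $\mathcal H$.

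*Proof of Theorem 3.4.* **Upper bound in (i).** Put $\varepsilon=2^{-J\nu}$ and consider an index satisfying (3.10). Let $j$ be the largest integer in $\{0,\dots,J\}$ with $\Delta(x_{n+1})\le2^{-j\nu}$, and take $j=0$ if there is none. Then $x_{n+1}$ lies in an active cube of level $j$. We claim that

$$s_n\ge c\,2^{-j\nu}(J-j+1)^{-1/2}.\tag{3.12}$$

This is clear if $j=J$ or $s_n\ge2^{-j\nu}$. Otherwise $\Delta(x_{n+1})>2^{-(j+1)\nu}$ and $\log^+(s_n/\varepsilon)\le(J-j)\nu\log2$, so the claim follows from (3.10).

Set $b_j=\lceil\log_2(J-j+1)/(2\nu)\rceil$. Form a tree from the active cubes of each level $j\le J$, together with their descendants for $b_j$ generations. It has at most $CU_J$ members. By (3.12), each point under consideration lies in a cube $Q$ of this tree with $s_n\ge c\,\ell(Q)^\nu$. Lemma 2.1 bounds the number of these points by $CU_J$. Lemma 3.3 leaves at most $C(J+1)\le CU_J$ other indices.

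**Lower bound in (i).** Choose $j\le J$ with $\mathcal N_j=L_J$. In each active cube $Q$ of level $j$, pick $y_Q$ with $\Delta(y_Q)\le2^{-j\nu}$. For any $K>0$, a given point lies within distance $K2^{-j}$ of $y_Q$ for at most $(2K+2)^d$ of these cubes.

At time $n=N(2^{-J\nu})$, (3.9) gives $\sigma_n(y_Q)\le(1+\kappa_1)2^{-j\nu}$. By (2.4), each $y_Q$ is within $C2^{-j}$ of the design. Hence $n\ge c\mathcal N_j$.

**Part (ii).** Keep the same $j$ and $y_Q$. Choose $K\ge1$ with $2C_0K^{-\nu}\le\delta$, and set $c_\delta=\frac12(2K+2)^{-d}$. If $K2^{-j}>1$, then $c_\delta\mathcal N_j<1$ and there is nothing to prove. Otherwise put

$$g_Q=f+2\cdot2^{-j\nu}\,\psi_{y_Q,K2^{-j}}.$$

By (2.3), $\|g_Q-f\|_{\mathcal H}\le\delta$. On the slice through $y_Q$ we have $g_Q^\star\ge f^\star+2^{-j\nu}$.

A run on $f$ visits the supports of at most $n(2K+2)^d\le\mathcal N_j/2$ of the bumps. So some support is avoided with probability at least $1/2$. On that event the runs on $f$ and $g_Q$ coincide.

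**Part (iii).** The first claim follows from $U_J\le(J+1)^{1+d/(2\nu)}L_J$ and $L_J\ge2^{Jp}$.

For the second, put $a_j=\log_2\mathcal N_j-jp/2$. By (3.11), $a_0=0$, $a_j\ge jp/2$, and $a_{j+1}\le a_j+d$. The running maximum of $(a_j)$ must therefore increase at least $J_0p/(2d)$ times up to $J_0$. At each such time $J$ we have $\mathcal N_j\le2^{-(J-j)p/2}\mathcal N_J$ for all $j\le J$. Summing gives $U_J\le C\mathcal N_J$.

**Part (iv).** The first hypothesis gives $U_J\le C\Lambda2^{J\gamma}$. Inverting (i), with $\eta_{n_0}\le2B+1$ for small $n$, gives $\bar\eta_n\le C_\Lambda n^{-\nu/\gamma}$. Then (3.3) applies. Under the second hypothesis $L_J\asymp2^{J\gamma}$, and (i) also gives the reverse bound on $\bar\eta_n$. ∎

### 3.4. Exact speed of space filling.

We now return to the density statement of [5]. Let

$$h_n=\max_{x\in\mathcal X}\operatorname{dist}(x,\mathbf X_n),\qquad\lambda_n=\sqrt{2\log(1/\bar\eta_n)},$$

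the latter being defined for large $n$. In this subsection, constants may depend on $f$ and on the run. When $f$ is a sample path, we take a continuous version of $Z$, a deterministic initial design, and measurable choices in (3.2).

**Theorem 3.5.** *Assume (M) and (3.2).*

(i) *Let $f\in\mathcal H$ with $\Delta\not\equiv0$. For each $0<\delta<\|\Delta\|_\infty$, as $n\to\infty$,*

$$h_n\asymp(\log n)^{-1/(2\nu)},\qquad\#\{i\le n:\Delta(x_i)\ge\delta\}\asymp(\log n)^{d/(2\nu)}.$$

*Moreover, $\limsup_n\lambda_n\|\sigma_n\|_\infty=\|\Delta\|_\infty$.*

(ii) *The conclusions of (i) hold almost surely for $f=Z$.*

(iii) *If $f\in\mathcal H$ does not depend on $v$, then $h_n\asymp n^{-1/d}$.*

EI can behave very differently. For $\nu=d\ge2$, Liu [7] gives an affine objective on which EI spends a positive fraction of its evaluations away from the maximizer. For PEI, the need to cover all of $A$ keeps the criterion from decaying faster than polynomially, and this limits exploration away from the ridge.

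**Lemma 3.6.** *Assume (M) and (3.2). For $f\in\mathcal H$, and almost surely for $f=Z$, we have $\|m_n-f\|_\infty\to0$ and $\lambda_n^2\asymp\log n$.*

*Proof.* By a volume comparison, some $\alpha$ is at distance at least $n^{-1/p}/2$ from $\alpha_1,\dots,\alpha_n$. Then (3.6) and (2.4) give

$$\eta_n\ge cn^{-\nu/p},\qquad\text{and hence}\qquad\bar\eta_n\ge cn^{-\nu/p}.\tag{3.13}$$

For $f\in\mathcal H$, Theorem 3.1 and (2.6) complete the proof.

For $f=Z$, we use two standard facts about sequential designs [2, section 2]. Given the first $n$ observations, $Z$ is Gaussian with mean $m_n$ and variance $\sigma_n^2$. Also, $m_n$ converges uniformly almost surely, being the conditional expectation of an integrable $C(\mathcal X)$-valued variable along a filtration.

By the Borel–Cantelli lemma, almost surely $|Z_{x_{i+1}}-m_i(x_{i+1})|\le2s_i\sqrt{\log i}$ for all large $i$. For those $i$, (3.2) and (3.7) give

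$$\theta\eta_i\le M_{i+1}-M_i+(1+2\sqrt{\log i})\,s_i.$$

Sum over $n/2\le i<n$. We have $\sum s_i\le n\varepsilon+P(\varepsilon)$ for any $\varepsilon>0$. Taking $\varepsilon=n^{-\nu/(\nu+d)}$ and using (2.6), we obtain

$$\bar\eta_n=O\big(n^{-\nu/(\nu+d)}\sqrt{\log n}\big).$$

With (3.13), this proves $\lambda_n^2\asymp\log n$.

Next, (3.5) implies $t\|\sigma_n\|_\infty\le2\sup_j\|m_j\|_\infty+\bar\eta_n/\Phi(-t)$ for every $t>0$. Thus $\|\sigma_n\|_\infty\to0$ almost surely. For each $x$, dominated convergence gives $\mathbb E(Z_x-m_n(x))^2=\mathbb E\sigma_n^2(x)\to0$. The uniform limit of $m_n$ is therefore $Z$. ∎

*Proof of Theorem 3.5.* Increments of $Z$ between distinct points have positive variance, so $\Delta\not\equiv0$ almost surely when $f=Z$. We can thus treat (i) and (ii) together, using Lemma 3.6.

Choose $j=j(n)\le n$ with $\eta_j=\bar\eta_n$. Every $\eta_j$ is positive and $\bar\eta_n\to0$, so $j(n)\to\infty$. By (3.5),

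$$t\sigma_n(x)\le m_j^\star(\alpha)-m_j(x)+\bar\eta_n/\Phi(-t).$$

Take $t=(1-\zeta)\lambda_n$ with $0<\zeta<1$. Then $\Phi(-t)=\bar\eta_n^{(1-\zeta)^2+o(1)}$, so the right side converges uniformly to $\Delta(x)$. Letting $\zeta\to0$ gives

$$\limsup_n\lambda_n\|\sigma_n\|_\infty\le\|\Delta\|_\infty.\tag{3.14}$$

By (2.4), $h_n\le C(\log n)^{-1/(2\nu)}$.

In particular the design is dense, so $M_n\to\max f$ and $T_n-m_n\to\Delta$ uniformly. Fix $0<\delta'<\delta$. For all large $i$ with $\Delta(x_{i+1})\ge\delta$, (3.2) and (3.8) yield $\theta\bar\eta_i\le\exp(-\delta'^2/(2s_i^2))$. Equivalently,

$$s_i\ge\delta'\big/\sqrt{\lambda_i^2+2\log(1/\theta)}.\tag{3.15}$$

For $i<n$ the right side is at least $c/\sqrt{\log n}$. By (2.6), at most $C(\log n)^{d/(2\nu)}$ of the first $n$ points lie in $\{\Delta\ge\delta\}$.

On the other hand, this set contains a fixed cube. For large $n$, that cube contains at least $ch_n^{-d}$ design points. Combining these bounds gives

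$$c'(\log n)^{d/(2\nu)}\le ch_n^{-d}\le\#\{i\le n:\Delta(x_i)\ge\delta\}\le C(\log n)^{d/(2\nu)},$$

which proves both orders.

Inequality (3.15) now holds for infinitely many $i$. Letting $\delta'$ and $\delta$ tend to $\|\Delta\|_\infty$ gives equality in (3.14).

In case (iii), $\Delta=0$. Then (3.9), (3.4), and (2.6) give $\|\sigma_n\|_\infty\le\kappa_1\bar\eta_n\le Cn^{-\nu/d}$. By (2.4), $h_n\le Cn^{-1/d}$. The reverse inequality holds for every design. ∎

## 4. Applications to nondegenerate and generic objective functions.

Throughout this section we assume (M) and (3.2), and we write $d_\star=p+q(1-\nu/2)^+$. For $h=2^{-j}$ and $t=\max\{h,h^{\nu/2}\}$, note that

$$h^{-p}(t/h)^q=2^{jd_\star}.\tag{4.1}$$

### 4.1. Profile optima and optimizers along a quadratic ridge.

**Corollary 4.1.** *Let $f\in\mathcal H$. Suppose that, for a Lipschitz map $v_f^\star:A\to V$ and constants $c_1,c_2>0$,*

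$$c_1|v-v_f^\star(\alpha)|^2\le\Delta(\alpha,v)\le c_2|v-v_f^\star(\alpha)|^2\quad\text{on }\mathcal X.$$

*Then, with constants depending also on $f$,*

$$\bar\eta_n\asymp n^{-\nu/d_\star},\qquad E_n\le Cn^{-\nu/d_\star},\qquad\|\hat v_n-v_f^\star\|_\infty\le Cn^{-\nu/(2d_\star)}.$$

*The guaranteed rate for $f^\star$ is optimal for every $\nu$. If $\nu<2$, so is the rate for $v_f^\star$, in the following sense. Given $\delta>0$, any strategy with $n$ evaluations confuses $f$ with some $g$ such that $\|g-f\|_{\mathcal H}\le\delta$ and, for some $\alpha$, all maximizers of $g(\alpha,\cdot)$ are at distance at least $c_{\delta,f}\,n^{-\nu/(2d_\star)}$ from $v_f^\star(\alpha)$.*

*Proof.* Above a level-$j$ cube of $A$, the points with $\Delta\le h^\nu$ have their $v$-coordinates in a ball of radius $Ct$. On the slice through the center of that cube, they include all of $V$ within distance $ch^{\nu/2}$ of the maximizer. So the number of active cubes above it has order $(t/h)^q$, and (4.1) gives $\mathcal N_j\asymp2^{jd_\star}$.

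Theorem 3.4 now gives the claims on $\bar\eta_n$, $E_n$, and $f^\star$. The bound on $\hat v_n$ follows from $c_1\|\hat v_n-v_f^\star\|_\infty^2\le E_n$.

Now let $\nu<2$ and $r\le1/4$. The set

$$\Sigma=\{(\alpha,v)\in\mathcal X:r\le|v-v_f^\star(\alpha)|\le2r\}$$

has volume at least $r^q$. For $y\in\Sigma$, put $g_y=f+5c_2r^2\psi_{y,w}$ with $w=Kr^{2/\nu}$. Choose $K$ so that $5c_2C_0K^{-\nu}\le\delta$. For small $r$ we have $w\le r/2$, and (2.3) gives $\|g_y-f\|_{\mathcal H}\le\delta$.

On the slice through $y$, the value $g_y(y)$ exceeds $f^\star$. So all maximizers of $g_y$ on that slice lie in the support of the bump, at distance at least $r/2$ from $v_f^\star$.

For $y$ uniform on $\Sigma$, a run on $f$ visits this support with probability at most

$$n(2w)^dr^{-q}=(2K)^d\,n\,r^{2d_\star/\nu}.$$

Taking $r$ to be a small multiple of $n^{-\nu/(2d_\star)}$ makes this at most $1/2$. Some $g_y$ is then confused with $f$. ∎

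For $p=q=1$ and $\nu=3/2$, the rate for $f^\star$ is $n^{-6/5}$, against $n^{-3/4}$ in the worst case. For $p=1$, $q=5$, and $\nu=5/2$, it is $n^{-5/2}$, against $n^{-5/12}$.

### 4.2. Almost every tilt of an arbitrary objective function.

The ridge of a general objective may jump, degenerate, or meet the boundary. As in Morse theory, we add a linear term to make it typical. Write $f_\xi(\alpha,v)=f(\alpha,v)+\xi\cdot v$. This function belongs to $\mathcal H$ whenever $f$ does.

**Theorem 4.2.** *Let $\nu>1$ and $f\in\mathcal H$, and let $\xi$ be uniform on $[-a,a]^q$ for some $a>0$. Then $\mathbb E\,\mathcal N_j(f_\xi)\le C_a2^{jd_\star}$. When PEI is run on $f_\xi$, the time $N(2^{-J\nu})$ is bounded by a random variable of mean at most $C_a2^{Jd_\star}$. For Lebesgue-almost every $\xi\in\mathbb R^q$,*

$$E_n=O\big((n/\log^2n)^{-\nu/d_\star}\big).$$

For $\nu\ge2$, the guaranteed exponent $\nu/p$ is optimal at every one of these functions, by (3.11) and Theorem 3.4(ii). For $1<\nu<2$, the exponent $\nu/d_\star$ cannot be improved in general. Indeed, Corollary 4.1 applies to all small tilts of $-\sum_i(v_i-1/2)^2$.

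When $\nu\le2$, elements of $\mathcal H$ need not have Lipschitz gradients. The next lemma supplies an averaged substitute that remains valid near the faces of the cube.

**Lemma 4.3.** *Let $\nu>1$ and $F\in H^{\nu+d/2}(\mathbb R^d)$. Split the coordinates as $(u,w)\in\mathbb R^l\times\mathbb R^{d-l}$, with $2\le l\le d$. Let $h=2^{-j}\le t\le1$. For a level-$j$ cube $R\subset[0,1]^l$, let $\widetilde R$ be the concentric cube of side $3t$, and set*

$$o_R=\sup\big\{|\nabla F(u,w)-\nabla F(u',w')|:\ u,u'\in\widetilde R,\ |w-w'|\le t\big\}.$$

*Then $\sum_Ro_R^\beta\le Ch^{-l}\big(t\|F\|_{H^{\nu+d/2}}\big)^\beta$ for $1\le\beta\le l$.*

*Proof.* Since $H^{\nu+d/2}$ embeds in $C_b^1$, we may assume by density that $F$ is a Schwartz function of norm one. Choose $r>l$ with $\nu>2-l/r$. Put $\mu=\nu+d/2-2$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$.

Let $g$ be a second derivative of $F$. Fourier inversion in $w$, followed by the Minkowski, Hausdorff–Young, and Hölder inequalities, gives

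$$\begin{aligned}\big\|\sup_w|g(\cdot,w)|\big\|_{L^r}&\le C\int\|\hat g(\cdot,\omega_2)\|_{L^{r/(r-1)}}\,d\omega_2\\&\le C\int\big\|\langle\omega\rangle^\mu\hat g(\cdot,\omega_2)\big\|_{L^2}\,\langle\omega_2\rangle^{-\mu+l/2-l/r}\,d\omega_2.\end{aligned}$$

If $l=d$, the integration over $\omega_2$ is absent. Our choice of $r$ means that $\mu-l/2+l/r>(d-l)/2$. This justifies the use of Hölder's inequality, and Cauchy–Schwarz bounds the last integral by a constant. Hence $\Gamma(u)=\sup_w|\nabla^2F(u,w)|$ satisfies $\|\Gamma\|_{L^r}\le C$.

For fixed $w$, Morrey's inequality bounds the distance from $\nabla F(\cdot,w)$ to its average over $\widetilde R$ by $Ct\,(t^{-l}\int_{\widetilde R}\Gamma^r)^{1/r}$. When $|w-w'|\le t$, the averages at $w$ and $w'$ differ by at most a multiple of the same quantity. Therefore

$$o_R^r\le Ct^{r-l}\int_{\widetilde R}\Gamma^r.$$

Each point belongs to at most $(4t/h)^l$ of the cubes $\widetilde R$, so $\sum_Ro_R^r\le Ch^{-l}t^r$. Jensen's inequality over the $h^{-l}$ cubes concludes the proof. ∎

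*Proof of Theorem 4.2.* Extend $f$ to $F\in H^{\nu+d/2}(\mathbb R^d)$ with norm at most $CB$. Take $h$ and $t$ as in (4.1).

For a level-$j$ cube $Q$, let $I$ be the set of indices $i$ for which the $v_i$-side of $Q$ is at distance at least $t$ from $\{0,1\}$. Write $Q=R\times R'$, where $R$ carries the coordinates $u=(\alpha,v_I)$. For fixed $I$ there are at most $(4t/h)^{q-|I|}$ choices of $R'$.

Suppose that $Q$ is active for $f_\xi$. Then some $x\in Q$ has gap at most $h^\nu\le t^2$. For $i\in I$, let $e_i$ be the unit vector of the coordinate $v_i$. Both points $x\pm te_i$ lie in $\mathcal X$, on the same slice as $x$. Hence

$$F(x\pm te_i)-F(x)\pm t\xi_i\le t^2.$$

Let $x_Q$ be the center of $Q$. By the mean value theorem,

$$|\xi_i+\partial_{v_i}F(x_Q)|\le t+o_R\qquad(i\in I).$$

For nonempty $I$, the probability that $Q$ is active is therefore at most $((t+o_R)/a)^{|I|}$. Apply Lemma 4.3 with $l=p+|I|\ge2$ and $\beta=|I|$. The expected number of active cubes with this set $I$ is at most

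$$C_a(t/h)^{q-|I|}\,h^{-p-|I|}\,t^{|I|}=C_ah^{-p}(t/h)^q.$$

For $I=\varnothing$, the same bound follows by counting all such cubes. Summing over $I$ and using (4.1) proves the first claim.

The norms $\|f_\xi\|_{\mathcal H}$ are uniformly bounded, and $\mathbb E\,U_J(f_\xi)\le C_a2^{Jd_\star}$. So the second claim follows from Theorem 3.4(i).

Finally, $\sum_j(j+1)^{-2}2^{-jd_\star}\mathcal N_j(f_\xi)$ has finite mean and is therefore finite almost surely. For almost every $\xi$ we thus have $U_J\le C_\xi(J+1)^22^{Jd_\star}$. Inverting Theorem 3.4(i) and applying (3.3) gives the stated rate. Letting $a$ range over the positive integers covers $\mathbb R^q$. ∎

## 5. Conclusions.

Under a fixed Matérn prior, PEI progresses at two very different speeds. For an RKHS objective that depends on the nuisance variables, only $\Theta((\log n)^{d/(2\nu)})$ evaluations fall where the gap exceeds a fixed positive level below its maximum. These evaluations are what makes the design dense. The rest of the budget goes near the ridge, where it yields a polynomial guaranteed rate. That rate is optimal up to logarithms at every RKHS objective, and up to a constant for quadratic ridges.

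Several limitations remain. The constants deteriorate quickly with the RKHS norm and may depend strongly on the dimension, so the results do not rule out the small-budget clustering reported in [6]. Tensor-product Matérn kernels, used in the experiments of [5], are covered only by Theorem 3.1. We have not proved optimality for the profile optimizers when $\nu\ge2$, nor a reconstruction rate for sample paths. Noisy evaluations and estimated covariance parameters are also outside the present analysis.
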